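# HINDSIGHT STEP SIZES MAKE TABULAR Q LEARNING PPAD-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy multi-step Q learning bootstraps from the largest multi-step return along a sampled trajectory. Its operator is a γ-contraction for each fixed behavior policy, but the algorithm takes its behavior from the table it is learning. We ask what happens when this loop is closed. Finding a table that is approximately fixed under its own ε-greedy policy turns out to be PPAD-complete, at constant discount and constant accuracy. Under greedy behavior we classify all continuous, shift-equivariant ways of choosing the step size from the returns. Either the rule is non-anticipating and $Q^*$ is always such a table, or it uses hindsight and the problem is PPAD-hard. For every hindsight rule, online learning can almost surely fail to converge, and deciding whether exact iteration settles is PSPACE-hard. The original algorithm, averaging over its whole replay buffer, converges with probability zero on an MDP with two states and two actions.

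## 1 INTRODUCTION

A multi-step method must decide how many rewards to observe before it bootstraps. This number is called the step size. Classical methods draw it from a fixed distribution. Greedy Multi-Step Q learning (GM-Q learning; Anonymous, 2020) inspects the trajectory and takes the step size with the largest return. Related maxima appear in Wright et al. (2013), Tang (2020) and Hu et al. (2021).

The GM operator is a γ-contraction for every behavior policy, and its fixed point in a deterministic MDP is $Q^*$. Anonymous (2020) states the same for stochastic MDPs, where the maximum in fact overestimates. Later work restores $Q^*$ by moving the maximum outside an expectation (Wang et al., 2021; 2024), although the sample-based algorithms of Wang et al. (2021) still maximize along the trajectory. One might conclude that GM-Q learning converges quickly to a biased answer.

That conclusion treats the behavior policy as given, whereas the algorithm acts ε-greedily on its own table. Such feedback is harmless for one-step Q learning with sufficient exploration (Watkins & Dayan, 1992). Kozuno et al. (2021) show that suitable behavior updates even remove the bias of Peng's Q(λ). Feedback is known to cause oscillation under function approximation (Young & Sutton, 2020; Gopalan & Thoppe, 2022). We know of no analysis of it for step sizes chosen in hindsight.

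In this paper we show that, in the tabular setting, the closed loop is as hard as finding a Nash equilibrium, and that learning need not converge to anything. We also identify the cause. Adaptive step sizes keep $Q^*$ as a fixed point if they do not look ahead, and every rule that does look ahead is hard.

The key is that a hindsight rule values an action differently when it is taken now and when it will be taken one step later. This is time inconsistency in the sense of Strotz (1955), and it turns the states into the players of a game. The closest hardness results concern turn-based stochastic games (Daskalakis et al., 2023; Jin et al., 2023), whose idea of using states as weakly coupled gates we follow, and time-varying discounting (Gan et al., 2023). There the conflicting objectives are part of the input. Here the input is an ordinary MDP, solvable by linear programming, and the learning rule creates the conflict.

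## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESSES

An MDP has finitely many states and actions, finitely supported rewards with means $\bar r(s,a)$, a transition kernel $P$, and a discount $\gamma\in(0,1)$. Action sets may depend on the state. Transitions may lead to an additional terminal state, where rewards and values are zero. We write $\|\cdot\|$ for the supremum norm, $x^+=\max(x,0)$, and $V_q(s)=\max_a q(s,a)$. A trajectory and a table $q$ determine the convergent sequence of returns

$$R_M=\sum_{t=0}^{M-1}\gamma^t r_t+\gamma^M V_q(s_M),\qquad M\ge1 .$$

### 2.2 STEP-SIZE RULES

A *rule* is a real function $\phi$ of convergent sequences that is continuous in the supremum norm and satisfies

$$\inf_M R_M\le\phi(R)\le\sup_M R_M,\qquad \phi(R+c)=\phi(R)+c\quad(c\in\mathbb R).$$

We call $\phi(R)$ the target. The operator of the rule under a behavior policy $\pi$ is

$$(\mathcal G_\pi q)(s,a)=\mathbb E_\pi[\phi(R)\mid s_0=s,\ a_0=a].$$

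Put $\phi_m(y_1,\dots,y_m)=\phi(y_1,\dots,y_m,y_m,y_m,\dots)$.

**Non-Anticipating Rules.** A rule is *non-anticipating* if $z\mapsto\phi_{m+1}(y,z)$ is affine for every $m\ge1$ and $y\in\mathbb R^m$. Equivalently, there are functions $c_M$ such that, for all $m$,

$$\phi_m(y)=y_1+\sum_{M<m}c_M(y_1,\dots,y_M)\,(y_{M+1}-y_M).\tag{1}$$

The weight of each increment is thus chosen before the increment is seen. If $1\ge c_1\ge c_2\ge\dots\ge0$ along every sequence, we call $\phi$ a *stopping rule*. A stopping rule with constant $c_M$ is a *fixed prior*, such as the $n$-step return or the λ-return.

**Hindsight Rules.** Every other rule is a *hindsight rule*. The main example is the *greedy rule* $\sup_{M\le N}R_M$ of GM-Q learning, with $2\le N\le\infty$. Others are the gate $\max(R_1,R_n)$ with $n\ge2$, and the minimum, median or Boltzmann average of the first three returns.

### 2.3 THE CLASS PPAD

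PPAD is the class of search problems for which finding an approximate Nash equilibrium is complete. We use two facts.

**Hardness.** A Pure-Circuit instance has $n$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or "undefined" to every node, subject to the following.

- A NOR gate has two inputs and one output. It outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is defined. If the input is defined, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**Membership.** Consider polynomial-time computable maps $F$ of rational polytopes into themselves, with polynomially bounded Lipschitz constants. Given a rational $\zeta>0$, finding $x$ with $\|F(x)-x\|\le\zeta$ is in PPAD (Etessami & Yannakakis, 2010).

## 3 CLOSED-LOOP MULTI-STEP VALUE ITERATION

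A policy is *ε-greedy for $q$* if it equals $(1-\epsilon)g+\epsilon\cdot\text{uniform}$, where each $g(\cdot|s)$ is a distribution on $\arg\max_a q(s,a)$. A pair $(q,\pi)$ is a ***closed-loop δ-fixed point*** if

$$\pi\text{ is }\epsilon\text{-greedy for }q\qquad\text{and}\qquad\|\mathcal G_\pi q-q\|\le\delta .$$

We omit δ when it is zero.

Such pairs always exist. The target is continuous in the table and in the trajectory, with the product topology, so $\mathcal G_\pi q$ is continuous in $(q,\pi)$. The box $\|q\|\le r_{\max}/(1-\gamma)$ is invariant, where $r_{\max}$ bounds the absolute rewards. Kakutani's theorem therefore applies.

*Closed-loop value iteration* is $q_{k+1}=\mathcal G_{\pi_k}q_k$, with $\pi_k$ ε-greedy for $q_k$. Its sample-based form is Algorithm 1.

> **Algorithm 1** Closed-Loop Multi-Step Q Learning
>
> For $k=0,1,\dots$:
> 1. Select an action greedy for $q_k$ at each state, breaking ties in any way.
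> 2. Run one episode with the resulting ε-greedy policy. For each visit to a pair $z=(s,a)$, store the rest of the trajectory.
> 3. Compute targets using $q_k$, and apply the chosen update.
>    - **Online:** $q_{k+1}(z)=q_k(z)+\alpha_k\Delta_k(z)$, where $\Delta_k(z)$ sums $\text{target}-q_k(z)$ over this episode's visits to $z$.
>    - **Replay:** $q_{k+1}(z)$ is the average target of all stored trajectories from $z$, or $q_k(z)$ if there are none.

The learning rates $\alpha_k\ge0$ are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. With the greedy rule, the replay update is the averaging version of GM-Q learning in Anonymous (2020).

A one-state example shows the mechanism. The action *toss* pays $\pm1$ with equal probability and terminates. The action *wait* pays $-\gamma/4$ and returns to the state. Use the greedy rule with $\epsilon=0$, and let $q(\text{toss})=0$ and $x=q(\text{wait})$.

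- If $x<0$, the agent tosses. Seen from one step earlier, a loss is replaced by the bootstrap value $0$. So $x$ is updated to $-\gamma/4+\gamma/2=\gamma/4$.
- If $x>0$, the agent waits forever. The first return is the largest, so $x$ is updated to $-\gamma/4+\gamma x$.

Closed-loop value iteration therefore alternates between $\gamma/4$ and $-\gamma(1-\gamma)/4$. The agent wants to wait exactly when it expects to toss afterwards.

## 4 THEORETICAL ANALYSIS

We first show that every hindsight rule can simulate a game. We then draw the consequences for fixed points, convergence and speed. Proofs not given here are in Appendix A.

### 4.1 FIXED POINTS

The *entry value* of a state is $U_{q,\pi}(s)=\mathbb E_\pi[\phi(R)\mid r_0=0,\ s_1=s]$, the expected target of a zero-reward step into $s$. Shift equivariance gives

$$(\mathcal G_\pi q)(s,a)=\bar r(s,a)+\sum_{s'}P(s'|s,a)\,U_{q,\pi}(s').\tag{2}$$

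A *gamble* is an acyclic MDP with one action per state, in which every state is reachable from a root $o$. Backward induction gives a unique table $q^\circ=\mathcal Gq^\circ$. The *premium* of the gamble is $U_{q^\circ}(o)-\gamma q^\circ(o)$. Shifting the root reward leaves the premium unchanged, so we may normalize $q^\circ(o)=0$. The trivial gamble, which pays zero and terminates, has premium zero.

**Lemma 1** *(hindsight creates a premium) For every hindsight rule and every γ, some gamble has nonzero premium.*

Fix $\epsilon<1$ and two normalized gambles $\Gamma_+,\Gamma_-$, with premiums $u_+>u_-$ and mean root rewards $\bar r_+,\bar r_-$. Put

$$\bar u=\tfrac12(u_++u_-),\qquad\kappa=\tfrac12(1-\epsilon)(u_+-u_-)>0 .$$

A *network* is a pair $b\in\mathbb R^n$, $W\in\mathbb R^{n\times n}$ with $|b_i|\le\frac12$ and $\sum_l|W_{il}|\le1$. For $a=\pm1$ and $\sigma\in[-1,1]^n$, define

$$w^a_{il}=(aW_{il})^+,\qquad w^a_i=\sum_l w^a_{il},\qquad T_{i,a}(\sigma)=\frac{ab_i}2+\sum_l w^a_{il}\sigma_l .$$

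We view $T_{i,a}$ as player $i$'s payoff for action $a$. Note that $T_{i,+}-T_{i,-}=(b+W\sigma)_i$.

For $\eta\in(0,1)$, the MDP $\mathcal M_\eta(b,W)$ has *decision states* $1,\dots,n$, each with actions $\pm1$. Its *auxiliary states* are the non-root states of the two gambles, with their own rewards and transitions. The pair $(i,a)$ behaves as follows.

- It pays the root reward of $\Gamma_a$ plus a constant $\theta_{i,a}$, which may be any number within $\eta^2$ of
$$\eta\big(\kappa ab_i/2-w_i^a(\bar r_a+\bar u)\big).\tag{3}$$
- Independently, it moves to decision state $l$ with probability $\eta w^a_{il}$. Otherwise it moves as the root of $\Gamma_a$ does.

Write $\mathcal G_\sigma$ for the operator under the policy $\pi(a|i)=\frac12\big(1+(1-\epsilon)a\sigma_i\big)$. Thus $\sigma_i$ is the mean greedy action at $i$.

**Lemma 2** *(simulation of a network) Let $\mu\in(0,1]$. For all sufficiently small η there is $\delta>0$, with neither threshold depending on the network, such that the following holds. Suppose that $|\mathcal Gq-q|\le\delta$ at the auxiliary states, and that either*

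1. *$|q(i,a)|\le\sqrt\eta$ for all $i,a$, or*
2. *$|q(i,a)|\le\delta+\sup_\sigma|\mathcal G_\sigma q(i,a)|$ for all $i,a$.*

*Then, for all $i$, $a$ and σ,*

$$|\mathcal G_\sigma q(i,a)-\eta\kappa T_{i,a}(\sigma)|\le\mu\eta\kappa .\tag{4}$$

These lemmas lead to the classification.

**Theorem 1** *(dichotomy of step-size rules) Fix a rule φ and $\gamma\in(0,1)$.*

1. *If φ is non-anticipating and $\epsilon=0$, then in every MDP, $Q^*$ with any of its greedy policies is a closed-loop fixed point. For a stopping rule, no other table is.*
2. *If φ is a hindsight rule, then for every $\epsilon\in[0,1)$ there is a constant $\delta>0$ such that finding a closed-loop δ-fixed point is PPAD-hard. This holds with bounded rewards and at most two actions per state.*

The contraction of the GM operator rests on the maximum being 1-Lipschitz. All monotone rules share this property, and for them the boundary is adaptivity itself.

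**Corollary 1** *(monotone rules) A monotone rule that is not a fixed prior is a hindsight rule.*

*Proof:* Monotonicity and shift equivariance give $|\phi_{m+1}(y,z)-\phi_{m+1}(y',z)|\le\|y-y'\|$. If (1) holds, letting $z\to\infty$ shows $c_m(y)=c_m(y')$. Monotonicity then gives $1\ge c_1\ge c_2\ge\dots\ge0$. □

For the greedy rule the constant is explicit and independent of $N$.

**Theorem 2** *(complexity of the greedy rule) Fix $2\le N\le\infty$ and rational $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. Let*

$$\delta=\gamma(1-\epsilon)^2/2500 .$$

*For the greedy rule on two-action MDPs with rewards in $[-1,1]$, finding a closed-loop δ-fixed point is PPAD-complete.*

### 4.2 CONVERGENCE

Decreasing learning rates or a growing buffer might be expected to average out a cycle like that of Section 3. In general they do not.

**Theorem 3** *(almost sure non-convergence) Let $\gamma,\epsilon\in(0,1)$, and start each episode at a uniformly random decision state.*

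1. *For every hindsight rule there is an MDP with two decision states on which the online iterates converge with probability zero.*
2. *For the greedy rule with any $2\le N\le\infty$, there is an MDP with two nonterminal states and two actions on which both the online and the replay iterates converge with probability zero.*

*The MDPs do not depend on the initial table, the learning rates or the tie-breaking.*

The proof adapts an idea from the study of fictitious play. The largest estimate at a state grows at least as fast as the estimate of the action being played (cf. Shapley, 1964; Monderer et al., 1997).

### 4.3 CONVERGENCE SPEED

For fixed γ and bounded rewards, one-step value iteration reaches any fixed accuracy in a number of iterations independent of the size of the MDP. Closed-loop iteration can instead carry out an arbitrary space-bounded computation.

**Theorem 4** *(exponentially long transients) Fix a hindsight rule, $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. Given an MDP and $q_0$, it is PSPACE-hard to decide whether the greedy policy of closed-loop value iteration is eventually constant. There are also instances with $n$ states, bounded rewards and bounded $q_0$ on which the policy does become constant, yet the table still changes by a fixed positive amount after $2^{n^{\Omega(1)}}$ iterations.*

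Table 1 summarizes the classification.

| Rule | Can adapt the step size | Closed-loop fixed point | Finding one |
|---|---|---|---|
| Fixed prior | × | only $Q^*$ | polynomial time |
| Stopping rule | ✓ | only $Q^*$ | polynomial time |
| Other non-anticipating rule | ✓ | $Q^*$ is one | polynomial time |
| Greedy rule | ✓ | can encode a game | PPAD-complete |
| Other hindsight rule | ✓ | can encode a game | PPAD-hard |

Table 1: Step-size rules under greedy behavior. The last two rows hold for every $\epsilon<1$.

## 5 CONCLUSION

A contraction for every behavior policy does not control an algorithm that chooses its own behavior. With hindsight step sizes, 1) closed-loop fixed points are PPAD-hard to find; 2) learning can fail almost surely; and 3) exact iteration can take exponential time. Stopping rules retain adaptivity and, under greedy behavior, have $Q^*$ as their only closed-loop fixed point.

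These are worst-case results, and they do not say how often the failures occur in practice. We make no claim about non-anticipating rules when $\epsilon>0$, or about the convergence of their iterates.

## A THEOREM PROOFS

**Proof of Lemma 1:** Suppose all premiums vanish. Every state of a gamble is the root of a gamble, so by (2) each $q^\circ$ is the ordinary value function.

Let $Y_1,\dots,Y_m$ be a finitely valued martingale with $Y_1$ constant. Form a gamble whose states are its possible histories $(Y_1,\dots,Y_M)$, with the martingale's transition probabilities. Histories of length $m$ pay $\gamma^{-m}Y_m$ and terminate, and all others pay zero. A history of length $M$ then has value $\gamma^{-M}Y_M$. Entering the root at time 1 gives $R_M=Y_{\min(M,m)}$. The vanishing premium therefore says

$$\mathbb E\,\phi_m(Y_1,\dots,Y_m)=Y_1 .\tag{5}$$

Fix $y\in\mathbb R^m$. The martingale that starts at $y_1$ and has independent fair increments $\pm(y_{M+1}-y_M)$ equals $y$ with positive probability. Append one more increment, equal to zero off this event and to an independent, finitely valued, mean-zero variable ξ on it. Subtracting the two instances of (5) gives $\mathbb Ef(\xi)=0$, where

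$$f(t)=\phi_{m+1}(y,y_m+t)-\phi_m(y).$$

Taking ξ supported on $\{t,-t'\}$ yields $f(t)/t=f(-t')/(-t')$ for all $t,t'>0$. As $f(0)=0$, the function $f$ is linear. Hence φ is non-anticipating. □

**Proof of Lemma 2:** All constants and error terms below are uniform in the network and in σ. We write $o_\delta(1)$ for terms that vanish as $\delta\to0$, uniformly in η.

At an auxiliary state, $\mathcal Gq$ is a continuous function of the values at later auxiliary states. By backward induction, the auxiliary values and entry values are within $o_\delta(1)$ of those for $q^\circ$. Since $\Gamma_a$ is normalized, the mean entry value after its root is $-\bar r_a+o_\delta(1)$. Equations (2) and (3) give

$$\mathcal G_\sigma q(i,a)=\frac{\eta\kappa ab_i}2+\eta\sum_l w^a_{il}\big(U(l)-\bar u\big)+O(\eta^2)+o_\delta(1).\tag{6}$$

Let $d=\max_{i,a}|q(i,a)|$. Rewards and auxiliary values are bounded, so every return, and hence every target, has absolute value at most $d+O(1)$. Under hypothesis 2, equation (6) gives $d\le\eta d+O(\eta)+o_\delta(1)$. This implies hypothesis 1 when η and then δ are small enough. So assume hypothesis 1.

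Enter $l$ and take action $a$. With probability at least $1-\eta$, the trajectory follows a path of $\Gamma_a$, drawn from that gamble's law. Its returns differ by at most $\sqrt\eta+O(\eta)+o_\delta(1)$ from those of the same path entering the root of $\Gamma_a$ under $q^\circ$. There are finitely many such paths, and φ is continuous. On the remaining event the target is bounded. Therefore

$$U(l)=\sum_a\pi(a|l)u_a+o(1)=\bar u+\kappa\sigma_l+o(1)\qquad(\eta,\delta\to0).$$

Substitute this in (6). Choosing η small and then δ small gives (4). □

**Proof of Theorem 1:** *Part 1.* For $q=Q^*$ and greedy π, the returns form a bounded martingale. By (1), $\mathbb E\phi_m(R_1,\dots,R_m)=\mathbb ER_1=Q^*(s,a)$. Continuity and dominated convergence give $\mathcal G_\pi Q^*=Q^*$.

Uniqueness uses the classical stopping-time argument (cf. Wessels, 1977). Let φ be a stopping rule and $(q,\pi)$ a closed-loop fixed point. Draw an independent uniform $Z\in(0,1)$, and let $\tau\in[1,\infty]$ be the first $M$ with $c_M(R_1,\dots,R_M)<Z$. By (1) and continuity, $\phi(R)=\mathbb E_ZR_\tau$, where $R_\infty=\lim R_M$. Optional stopping gives

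$$Q^\pi(s,a)=\mathbb E\Big[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau V^\pi(s_\tau)\Big],$$

with the last term zero when $\tau=\infty$. Thus $\|q-Q^\pi\|\le\gamma\|V_q-V^\pi\|\le\gamma\|q-Q^\pi\|$, where the second inequality holds because π is greedy for $q$. So $q=Q^\pi$, and greediness implies $q=Q^*$.

*Part 2.* Take the gamble of Lemma 1 and the trivial gamble, labelled so that $u_+>u_-$. Given a Pure-Circuit instance, define $f(\sigma)=b+W\sigma$ as follows.

- For NOR with inputs $j,l$ and output $i$, put $f_i=-(1+\sigma_j+\sigma_l)/2$.
- For PURIFY with input $l$ and outputs $i,j$, put $f_i=\sigma_l+\frac12$ and $f_j=\sigma_l-\frac12$.

Apply Lemma 2 with $\mu=1/8$, a rational η, and $\delta\le\eta\kappa/16$.

The instance can be made rational. The premium is continuous in a gamble's rewards and probabilities, so we may take these rational before normalization. The slack in (3) then makes the rewards at decision states rational. Only finitely many different constants occur, so $\mathcal M_\eta(b,W)$ is constructed in polynomial time.

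A closed-loop δ-fixed point satisfies the hypotheses of Lemma 2. Let σ be its vector of mean greedy actions, and let $x_i=q(i,+)-q(i,-)$. By (4),

$$|x_i-\eta\kappa f_i(\sigma)|<\eta\kappa/2 .\tag{7}$$

Assign node $i$ the value $1$ if $x_i>0$, the value $0$ if $x_i<0$, and "undefined" otherwise. Value $1$ implies $\sigma_i=1$, and value $0$ implies $\sigma_i=-1$. By (7), $f_i\ge\frac12$ forces value $1$, and $f_i\le-\frac12$ forces value $0$.

At a NOR gate, two zero inputs give $f_i=\frac12$, and an input equal to one gives $f_i\le-\frac12$. At a PURIFY gate, $\sigma_l=\pm1$ forces both outputs to copy the input. Moreover, $\sigma_l\ge0$ defines output $i$, and $\sigma_l\le0$ defines output $j$. The assignment solves the instance. □

**Proof of Theorem 2:** *Hardness.* Let $\Gamma_+$ pay $\pm\frac12$ with equal probability and terminate, and let $\Gamma_-$ be trivial. Then $\bar u=\gamma/8$ and $\kappa=(1-\epsilon)\gamma/8$, and there are no auxiliary states. Use the network above, with $\eta=(1-\epsilon)/32$ and $\theta_{i,a}$ exactly as in (3). Equation (6) then holds without error terms. With $h=\eta\gamma\le1/32$, we have $|\theta_{i,a}|\le5h/32$ and $\delta\le h/32$.

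Let $(q,\pi)$ be a closed-loop δ-fixed point and $d=\|q\|$. Write the target on entering a decision state $l$ as $\gamma Y$. For any horizon, $-d\le Y\le d+\sum_tr_t^+$. The expected episode length is at most $1/(1-\eta)$, so

$$\mathbb E|Y|\le d+\frac{1/4+5h/32}{1-\eta}\le d+0.27 .$$

By (2), $d\le\delta+5h/32+h(d+0.27)$, which gives $d\le h/2$.

Next, $Y=\max(V_q(l),\ \xi+\theta_{l,a}+\gamma Y')$. Here ξ is the reward of the chosen gamble. The variable $Y'$ is zero on termination, and otherwise is the analogue of $Y$ at the next state with the horizon reduced by one. Since $\gamma\mathbb E\xi^+=\bar u+\kappa\sigma_l$,

$$|U(l)-\bar u-\kappa\sigma_l|\le\gamma\big(d+5h/32+h(d+0.27)\big)\le\gamma h .$$

We have $2\delta<h\eta$ and $h\le\eta$. Hence $|x_i-\eta\kappa f_i(\sigma)|\le2\delta+h^2<2h\eta=\eta\kappa/2$. This is (7), and the previous decoding applies.

*Membership.* Work in the box $\|q\|\le H=1/(1-\gamma)$. Truncating an infinite horizon at $N_0$ changes targets by at most $2H\gamma^{N_0}$. After halving δ, we may therefore assume that $N$ is a finite constant.

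For a policy $g$, put $\pi_g=(1-\epsilon)g+\epsilon\cdot\text{uniform}$. Consider the map $(q,g)\mapsto(\mathcal G_{\pi_g}q,\ g')$, where $g'(\cdot|s)$ is the Euclidean projection of $g(\cdot|s)+q(s,\cdot)$ onto the simplex. It is computable in polynomial time by enumerating trajectories of length $N$. It has Lipschitz constant $L=O(NH)$. Finding a ζ-approximate fixed point is thus in PPAD.

The projection has the form $g'(a|s)=(g(a|s)+q(s,a)-t_s)^+$. Since $\|g'-g\|\le\zeta$, every action has $q(s,a)\le t_s+\zeta$, and every action in the support of $g'$ has $q(s,a)\ge t_s-\zeta$. Raise the entries in this support to $V_q(s)$. This changes $q$ by at most $2\zeta$ and changes no target. Together with $\pi_{g'}$, the new table is a closed-loop $(L+3)\zeta$-fixed point. Take ζ small enough. □

For Theorem 3 we use the network $b=0$, $W=\frac13\begin{pmatrix}1&2\\-2&1\end{pmatrix}$, whose payoffs are

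$$T_{1,+}=\frac{\sigma_1+2\sigma_2}3,\qquad T_{1,-}=0,\qquad T_{2,+}=\frac{\sigma_2}3,\qquad T_{2,-}=\frac{2\sigma_1}3 .$$

Given greedy actions $\sigma\in\{\pm1\}^2$, an episode starts with $z=(i,a)$ with probability $\rho_z(\sigma)=\frac14\big(1+(1-\epsilon)a\sigma_i\big)$. For $v\in\mathbb R^4$, put $D_z(\sigma)=\rho_z(\sigma)(T_z(\sigma)-v_z)$.

**Lemma 3** *(no balanced cycle) For each $\epsilon\in(0,1)$ there is $\mu_0>0$ such that no distribution ν on $\{\pm1\}^2$, table $v\in[-2,2]^4$ and weights $\beta\in[1,5/\epsilon]^4$ satisfy all of the following:*

- *(a) every σ in the support of ν is greedy for $v$;*
- *(b) $|\mathbb E_\nu D_z|\le\mu_0$ for all four pairs $z$;*
- *(c) $\mathbb E_\nu[\beta_{i,\sigma_i}D_{i,\sigma_i}(\sigma)]\le\mu_0$ for $i=1,2$.*

*Proof:* The triples satisfying (a) form a compact set, so it suffices to exclude $\mu_0=0$. For $z=(i,a)$, put

$$t=\nu(\sigma_i=a),\qquad A_z=\mathbb E_\nu[\mathbf 1_{\sigma_i=a}(T_z-v_z)],\qquad B_z=\mathbb E_\nu[\mathbf 1_{\sigma_i\ne a}(T_z-v_z)].$$

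Condition (b) gives $B_z=-\frac{2-\epsilon}{\epsilon}A_z$. Hence

$$\operatorname{Cov}(\mathbf 1_{\sigma_i=a},T_z)=(1-t)A_z-tB_z=\Big(1-t+t\,\frac{2-\epsilon}\epsilon\Big)A_z .$$

So $A_z$ is a positive multiple of $\operatorname{Cov}(a\sigma_i,T_z)$. Condition (c) says $\sum_a\beta_{i,a}A_{i,a}\le0$. With $K=\operatorname{Cov}(\sigma_1,\sigma_2)$, it becomes

$$\operatorname{Var}\sigma_1+2K\le0,\qquad\operatorname{Var}\sigma_2-\lambda K\le0$$

for some $\lambda>0$. Thus $K=0$, both variances vanish, and ν is a point mass at some σ. Now (b) gives $v=T(\sigma)$. Then (a) requires both $1+2\sigma_1\sigma_2\ge0$ and $1-2\sigma_1\sigma_2\ge0$, which is impossible. □

**Proof of Theorem 3:** Use $\mathcal M_\eta(0,W)$ with $\eta\le1/8$. Let $\sigma^k$ be the greedy actions in episode $k$, and let $\mathcal F_k$ be the history up to their selection. Let $n_z(\sigma)>0$ be the expected number of visits to $z$ in an episode. For a decision pair, $\rho_z\le n_z\le\rho_z+2\eta\le\frac34$. By the Markov property,

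$$\mathbb E[\Delta_k(z)\mid\mathcal F_k]=n_z(\sigma^k)\,(\mathcal G_{\sigma^k}q_k-q_k)(z).$$

Episode lengths have uniformly geometric tails, so $\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]=O(1+\|q_k\|^2)$.

Let $X_k$ be any of the variables $\mathbf 1_{\sigma^k=\sigma}\Delta_k(z)$, $\|\Delta_k\|$, or the per-episode counts used below. A martingale converges almost surely on the event that its conditional variances are summable. Hence, almost surely on $\{\sup_k\|q_k\|<\infty\}$,

$$\sum_k\alpha_k\big(X_k-\mathbb E[X_k|\mathcal F_k]\big)\text{ converges},\qquad\frac1k\sum_{t\le k}\big(X_t-\mathbb E[X_t|\mathcal F_t]\big)\to0 .\tag{8}$$

The second statement also uses Kronecker's lemma. Suppose that $q_k\to q$ on a path satisfying (8), and put $F_z(\sigma)=n_z(\sigma)(\mathcal G_\sigma q-q)(z)$. We derive a contradiction, using three observations.

First, $\sigma^k$ is greedy for $q$ for all large $k$.

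Second, let $I_j$ be intervals of episodes whose left ends tend to infinity, and put

$$S_j(z,\sigma)=\sum_{k\in I_j}\mathbf 1_{\sigma^k=\sigma}\,(q_{k+1}-q_k)(z).$$

Greediness gives $V_{q_{k+1}}(i)-V_{q_k}(i)\ge(q_{k+1}-q_k)(i,\sigma^k_i)$. Telescoping $q_k$ and $V_{q_k}$ yields

$$\sum_\sigma S_j(z,\sigma)\to0,\qquad\limsup_j\sum_\sigma S_j\big((i,\sigma_i),\sigma\big)\le0 .\tag{9}$$

Third, suppose that each $q(z)$ is a convex combination of the four numbers $\mathcal G_\sigma q(z)$. Then Lemma 2 applies. On decision pairs, $v=q/(\eta\kappa)$ lies in $[-2,2]^4$, and

$$|F_z(\sigma)/(\eta\kappa)-D_z(\sigma)|\le\mu+6\eta .\tag{10}$$

*Online update.* Use any two normalized gambles with different premiums. Choose $I_j$ with $\sum_{I_j}\alpha_k\to1$. Along a subsequence, $\sum_{I_j}\alpha_k\mathbf 1_{\sigma^k=\sigma}\to\nu(\sigma)$ for some distribution ν. By (8) and continuity, $S_j(z,\sigma)\to\nu(\sigma)F_z(\sigma)$.

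Now (9) gives $\mathbb E_\nu F_z=0$ for all $z$, and $\mathbb E_\nu F_{i,\sigma_i}\le0$. The former makes each $q(z)$ a convex combination as required, so (10) holds. If $\mu+6\eta\le\mu_0$, this contradicts Lemma 3 with all weights equal to one.

*Replay update.* Old targets are now recomputed, so we choose gambles for which few of them change. For $p\le\frac12$, let $X=1$ with probability $1-p$, and $X=-(1-p)/p$ otherwise. Then $\mathbb EX=0$ and $\mathbb E|X|\le2$. Let $\Gamma_+$ pay $2X$ and $\Gamma_-$ pay $X$, both terminating at once. There are no auxiliary states, and

$$\kappa=(1-\epsilon)\gamma(1-p)/2\ge(1-\epsilon)\gamma/4 .$$

Take $\eta\le p$ small enough that $|\theta_{i,a}|\le\frac14$ and $15\eta p/\epsilon\le\frac12$.

Let $m_k(z)$ count the visits to $z$ through episode $k$. By (8), eventually $\epsilon k/5\le m_k(z)\le k$. Subtracting consecutive averages gives

$$m_k(z)\,(q_{k+1}-q_k)(z)=\Delta_k(z)+E_k(z),\tag{11}$$

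where $E_k(z)$ is the total change in the previously stored targets from $z$ when $q_{k-1}$ is replaced by $q_k$.

We first establish (10). Computed with $q_k$, the quantities $\text{target}-q_{k+1}(z)$ sum to zero over the buffer. Targets are 1-Lipschitz in the table and $q_k\to q$, so $\sum_{t\le k}\Delta_t(z)=o(k)$. By (8), $\frac1k\sum_{t\le k}F_z(\sigma^t)\to0$. Thus $q(z)$ is a convex combination of the $\mathcal G_\sigma q(z)$, and (10) holds. In particular $\|q\|\le2\eta\kappa\le\frac18$, so eventually $\|q_k\|\le\frac14$.

We next bound $E_k$. Among tables of norm at most $\frac14$, two kinds of trajectory have a constant target.

- One that terminates after one step has target $r_0$.
- One that terminates after two steps, with $X=1$ at its second step, has target $r_0+\gamma r_1$, because $r_1\ge\frac34$.

A visit produces any other kind with probability at most $\eta(p+\eta)\le2\eta p$. By (8), eventually at most $3\eta pk$ such trajectories from $z$ are stored. With $d_k=\|q_{k+1}-q_k\|$, for all large $k$,

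$$\frac{|E_k(z)|}{m_k(z)}\le\frac{15\eta p}{\epsilon}\,d_{k-1},\qquad d_k\le\frac{5\|\Delta_k\|}{\epsilon k}+\frac{d_{k-1}}2 .\tag{12}$$

From any pair, the expected remaining length is at most 2, and each reward has mean absolute value at most 5. So eventually $\mathbb E[\|\Delta_k\|\mid\mathcal F_k]\le2(10+\frac12)=21$. This bound does not depend on $p$.

Put $h=\eta p$ and $I_j=[k_j,(1+h)k_j)$. Choose $k_j\to\infty$ so that the frequencies of $\sigma^k$ in $I_j$ converge to some ν, and $k_j/m_{k_j}(z)\to\beta_z\in[1,5/\epsilon]$. By (8) and (12), $\limsup_j\sum_{I_j}d_k\le210h/\epsilon$. The terms $E_k/m_k$ therefore contribute $O(h^2/\epsilon^2)$ to $S_j$, with an absolute implied constant.

For large $j$, (8) also gives $m_k-m_{k_j}\le hk_j$ throughout $I_j$. Hence $0\le1/m_{k_j}-1/m_k\le25h/(\epsilon^2k_j)$. Replacing $\Delta_k/m_k$ by $\Delta_k/m_{k_j}$ costs another $O(h^2/\epsilon^2)$. From (8) and (11) we obtain

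$$\limsup_j\Big|\frac{S_j(z,\sigma)}h-\beta_z\nu(\sigma)F_z(\sigma)\Big|=O(\eta p/\epsilon^2).$$

Combine this with (9) and (10), and divide by $\eta\kappa$. Condition (a) of Lemma 3 holds, and (b) and (c) hold with tolerance

$$O\Big(\frac{\mu+\eta}\epsilon+\frac p{\epsilon^2(1-\epsilon)\gamma}\Big).$$

Choose μ and $p$ small, and then η small enough for Lemma 2 and the requirements above. The tolerance falls below $\mu_0$, a contradiction. The online argument applies to this same MDP. □

**Proof of Theorem 4:** Consider networks in which each node is a NOR gate, $f_i=-(1+\sigma_j+\sigma_l)/2$, or a copy gate, $f_i=\sigma_l$. Then $|f_i|\ge\frac12$ on $\{\pm1\}^n$. Apply Lemma 2 with $\mu=1/8$ and $2\eta\kappa\le\sqrt\eta$, making the MDP rational as in Theorem 1.

The auxiliary values evolve independently of the rest. They depend continuously on their initial values, and reach $q^\circ$ after a bounded number of iterations. Start them at rationals close enough to $q^\circ$ that their residual is always at most δ. At decision states, choose rational entries of absolute value at most $\sqrt\eta$ with prescribed strict greedy actions $\sigma^0$.

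By induction using (4), all later decision entries have absolute value at most $2\eta\kappa$. Also $\sigma^{k+1}_i=\operatorname{sign}f_i(\sigma^k)$, with action gap at least $\eta\kappa/4$. The greedy policy therefore runs the Boolean network synchronously. From iteration 1 on, each change of greedy action moves some entry by at least $\eta\kappa/4$.

The rest is a standard circuit simulation (cf. Goles et al., 2016). Given a circuit $C:\{0,1\}^m\to\{0,1\}^m$ and an input $x$, deciding whether the orbit of $x$ reaches a fixed point is PSPACE-hard. To see this, let $C$ perform one step of a polynomial-space machine, fixing accepting configurations and flipping an extra bit in all others.

Write $C$ with $D$ layers of NOR and copy gates, each reading only the previous layer, and identify the output layer with the input layer. Initialize this layer to $x$, and the other layers to the values computed from $x$. During iterations $(j-1)D+1,\dots,jD$, the input layer holds $C^j(x)$. So the policy is eventually constant exactly when the orbit reaches a fixed point.

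Finally, let $C$ be an $m$-bit counter that starts at zero and stops at its largest value. The MDP has $n=\operatorname{poly}(m)$ states. Its policy becomes constant, but the last change occurs no earlier than iteration $2^m-1$. □
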